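\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bV}{\mathbf{V}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\bn}{\mathbf{n}}\newcommand{\br}{\mathbf{r}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\boldsymbol{\mathcal{X}}}
\newcommand{\bPsi}{\bm{\Psi}}\newcommand{\bTh}{\bm{\Theta}}
\newcommand{\bth}{\bm{\theta}}\newcommand{\EE}{\mathbb{E}}
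\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Untrained Graph Neural Networks Denoise on Every Graph: Sharp Rates and Filter Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An untrained graph neural network denoises a signal by fitting its weights to one noisy observation and stopping early. The existing guarantee for the two-layer graph convolutional generator is asymptotic, gives no rate, and covers only stochastic block models. This paper proves a nonasymptotic guarantee for every undirected graph. Consider $K$-bandlimited signals on $N$ nodes, a band of coherence $\mu$, and unit signal-to-noise ratio. With a suitable graph filter, the generator attains a squared error of order $\min\{\mu K/N,\sqrt{K/N}\}$, which is the minimax rate whenever $\mu$ is bounded. On balanced block models with superlogarithmic degrees, it also attains the minimax constant. When $K$ is at least a power of $N$, we prove a matching lower bound that holds for all low-pass filters and stopping times. The filter that gives the fast rate has a small but nonzero stopband gain. This is necessary: filters that vanish outside the band can incur an error of order $\sqrt{K/N}$ even when $\mu$ is bounded.
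\end{abstract}

\begin{IEEEkeywords}
Graph Signal Denoising, Untrained Neural Networks, Graph Filters, Early Stopping, Minimax Rates
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{M}{easurements} collected over sensor, social, and biological networks are noisy, and clean examples from which to learn a denoiser are often unavailable. Graph signal processing makes up for this with a prior based on the graph. The most common prior states that the signal is bandlimited, that is, a combination of a few eigenvectors of the adjacency matrix~\cite{ortega}.

Untrained graph neural networks encode such a prior in their architecture. Rey, Segarra, Heckel, and Marques~\cite{rey} proposed the graph convolutional generator (GCG), which alternates a fixed graph filter with learnable weights and ReLU nonlinearities. Their main theorem bounds the error of a wide two-layer GCG fitted by gradient descent to a noisy $K$-bandlimited signal. It assumes that the graph is drawn from a stochastic block model (SBM) with $K$ communities and degrees growing faster than $\ln N$, where $N$ is the number of nodes. The role of the SBM is to align, as $N\to\infty$, the leading eigenvectors of the graph with those of the expected squared Jacobian of the network.

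That theorem leaves three questions open. The first, posed as future work in~\cite{rey}, is whether a guarantee holds on other graphs. The second is how small the error is: the misalignment comes with no rate, and the noise term depends on Jacobian eigenvalues that are not estimated. The third is how to choose the filter. We address all three for the same architecture and the same algorithm. Our main tool is a deterministic inequality that compares the expected squared Jacobian with a linear graph filter on any graph.

\vspace{1mm}\noindent\textbf{Contributions and outline.}
(i) We bound the error of the GCG on an arbitrary graph by quantities computed directly from the filter (Th.~\ref{T:main}).
(ii) We design filters whose squared error is of order $\min\{\mu K/N,\sqrt{K/N}\}$, where $\mu$ is the coherence of the band (Th.~\ref{T:rate}).
(iii) On balanced SBMs with superlogarithmic degrees, we obtain the minimax error up to a factor $1+o(1)$ (Th.~\ref{T:sbm}).
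(iv) We show that no low-pass filter improves the rate in (ii) in the worst case, and that ideal low-pass filters can be much worse (Th.~\ref{T:lower}).

Sec.~\ref{S:fund} fixes the notation and Sec.~\ref{S:problem} states the problem. Sec.~\ref{S:main} presents the guarantees, Sec.~\ref{S:lower} the lower bounds, and Sec.~\ref{S:concl} concludes. The proofs are in the appendices.

\subsection{Related works}
Denoising with an untrained network goes back to the deep image prior~\cite{ulyanov}. Heckel and Soltanolkotabi~\cite{heckel} obtained the optimal rate for two-layer generators with circulant filters, given a gap in the Jacobian spectrum. In their setting, symmetry forces the Jacobian to have trigonometric singular vectors. The theorem in~\cite{rey} transfers their bound to SBMs and is, to our knowledge, the best available for the GCG. Recovery guarantees for general inverse problems appear in~\cite{buskulic,jahn}. In particular, Jahn and Jin~\cite{jahn} remove the smallest Jacobian eigenvalue from the width condition and prove optimal rates, assuming that the Jacobian and the forward operator share an eigenbasis. We need no alignment assumption. Our linearization step (Lemma~\ref{L:width}) follows the method of~\cite{oymak,heckel,jahn}, and we claim no novelty for that method.

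Tangent kernels of graph networks have been computed for the population degree-corrected SBM~\cite{saba} and compared with their linear counterparts in~\cite{khalafi}. The splitting of the ReLU kernel into a linear part and a positive semidefinite remainder is standard~\cite{daniely}. It is also known that such kernels are nearly linear on random or nearly orthogonal inputs~\cite{elkaroui,hu,wangzhu}. Lemma~\ref{L:kernel} is a deterministic form of this principle that needs no assumption on the inputs. We create the near orthogonality through the design of the filter, in the spirit of dithering in quantization~\cite{gray}. Finally, the coherence that governs our rates is familiar from graph sampling~\cite{puy}.

\section{Graph signals and the convolutional generator}\label{S:fund}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\odot$ for the entrywise product.

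\subsection{Graph signals and filters}
Consider an undirected, possibly weighted graph with $N$ nodes. Its degree-normalized adjacency matrix $\bA$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ and orthonormal eigenvectors $\bV$.

\vspace{1mm}\noindent\textbf{Bandlimited signals.}
Let $\bV_K$ collect the first $K$ eigenvectors and let $\bP=\bV_K\bV_K^\top$. A signal $\bx_0$ is $K$-bandlimited if $\bP\bx_0=\bx_0$. We define
\begin{equation}
\ell=\max_iP_{ii},\qquad \mu=N\ell/K\in[1,N/K].
\end{equation}
The coherence $\mu$ is bounded when the energy of the band is spread evenly over the nodes.

\vspace{1mm}\noindent\textbf{Graph filters.}
A filter is a polynomial $\bH=h(\bA)$. We set $\bG=\bH^2$ and $g_k=h(\lambda_k)^2$, and we normalize $\|\bH\|=1$, which only rescales the weights and the step size. The filter is \emph{low-pass} if $\min_{k\le K}g_k\ge\max_{k>K}g_k$. Our bounds use the scalars
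\begin{equation}\label{E:chi}
\gamma=\min_kg_k,\quad \alpha=\gamma+\min_{k\le K}g_k,\quad
\chi=\max_i\frac{[\bG^2]_{ii}}{G_{ii}}-\gamma,
\end{equation}
where the maximum runs over the nodes with $G_{ii}>0$. Since $\gamma\bG\preceq\bG^2\preceq\bG$, we have $0\le\chi\le1-\gamma$.

\subsection{The two-layer GCG}
The network analyzed in~\cite{rey} is
\begin{equation}\label{E:gcg}
f_{\bTh}=\mathrm{ReLU}(\bH\bTh)\mathbf b,\qquad \bTh\in\mathbb R^{N\times F}.
\end{equation}
The width $F$ is even, and the fixed vector $\mathbf b$ has $F/2$ entries equal to $F^{-1/2}$ and $F/2$ equal to $-F^{-1/2}$. For iid centered Gaussian weights, the expected squared Jacobian $\cX$ has entries~\cite{daniely,rey}
\begin{equation}\label{E:kernel}
\mathcal X_{ij}=\sqrt{G_{ii}G_{jj}}\,\kappa(\rho_{ij}),\quad
\kappa(\rho)=\frac\rho4+\frac{\rho\arcsin\rho}{2\pi}.
\end{equation}
Here $\rho_{ij}=G_{ij}/\sqrt{G_{ii}G_{jj}}$, and $\mathcal X_{ij}=0$ if $G_{ii}G_{jj}=0$. We denote the eigenvalues of $\cX$ by $\sigma_1^2\ge\dots\ge\sigma_N^2$.

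\section{Denoising by early stopping}\label{S:problem}
We observe $\bx=\bx_0+\bn$, where $\bx_0$ is $K$-bandlimited and $\bn$ is noise. The entries of $\bTh_{(0)}$ are drawn iid from $\mathcal N(0,\omega^2)$. Gradient descent is then run on $\frac12\|\bx-f_{\bTh}\|^2$, with the convention $\mathrm{ReLU}'(0)=0$, and the estimate after $t$ iterations is $f_{\bTh_{(t)}}$. As in~\cite{rey}, the step size always satisfies $0<\eta\le1/\sigma_1^2$.

A wide network follows the linear estimator $(\bI-\bPsi_t)\bx$, where $\bPsi_t=(\bI-\eta\cX)^t$. Suppose that the noise has zero mean and covariance $(\varsigma^2/N)\bI$. The largest mean squared error of this estimator over bandlimited signals with $\|\bx_0\|\le1$ is
\begin{equation}\label{E:risk}
R(\bH,\eta,t)=\|\bPsi_t\bP\|^2+\frac{\varsigma^2}{N}\|\bI-\bPsi_t\|_F^2 .
\end{equation}
We call $R$ the \emph{risk} of the GCG. Remark~1 relates it to networks of finite width. Unit signal-to-noise ratio (SNR) corresponds to $\varsigma=1$.

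The benchmark is $\varsigma^2K/N$, the error of the projection $\bP\bx$. For Gaussian noise and fixed $\varsigma$, no estimator improves on its order. If $K$ is also fixed, no estimator improves on its constant as $N\to\infty$~\cite{johnstone}.

\section{The GCG on arbitrary graphs}\label{S:main}

\subsection{Guaranteed denoising without a graph model}
We state the main result first, and then the two lemmas behind it. The proof is in App.~\ref{A:main}.

\begin{theorem}\label{T:main}
Consider any graph and any filter with $\alpha>0$. Fix $\xi,\phi\in(0,1)$ and a horizon $T$, which may be infinite if $\sigma_N>0$. Let $\tau=\max\{1,\min\{\eta T,2/\sigma_N^2\}\}$ and $L=\ln(4N/\phi)$, and suppose that
\begin{equation}\label{E:width}
F\ge4\Big(\frac{12\tau}{\xi}\Big)^6\|\bH\|_F^2L,\qquad
\omega=\frac{\xi\|\bx\|}{6\|\bH\|_F\sqrt L}.
\end{equation}
Then, with probability at least $1-\phi$ over the initialization, all iterations $1\le t\le T$ satisfy
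\begin{equation}\label{E:main}
\|\bx_0-f_{\bTh_{(t)}}\|\le B_t\|\bx_0\|+\xi\|\bx\|+\|(\bI-\bPsi_t)\bn\|,
\end{equation}
where
\begin{equation}\label{E:B}
B_t=\min\Big\{\Big(1-\frac{\eta\alpha}4\Big)^t+\frac\chi\alpha,\ \frac1{\sqrt{\alpha\eta t}}\Big\}.
\end{equation}
Moreover, $\|\bI-\bPsi_t\|_F^2\le K_t$ and $R\le B_t^2+\varsigma^2K_t/N$, where $K_t$ is the smaller of $\frac{\eta t}2\sum_kg_k$ and
\begin{equation}\label{E:K}
K+\eta^2t^2\Big(\frac12\sum_{k>K}g_k^2+\frac\chi8\sum_k(g_k-\gamma)\Big).
\end{equation}
\end{theorem}

The three terms in \eqref{E:main} correspond to those in~\cite[Th.~1]{rey}. The first is the part of the signal not yet fitted. The unquantified misalignment of~\cite{rey} is replaced by $\chi/\alpha$, and the term decays as $t^{-1/2}$ even when $\chi$ is large. The second is the cost of finite width. Since $\tau\le8\sigma_1^2/\sigma_N^2$ and $\|\bH\|_F^2\le N$, a width of order $(\sigma_1^2/\sigma_N^2)^6\xi^{-6}NL$ always suffices, compared with $(\sigma_1^2/\sigma_N^2)^{26}\xi^{-8}N$ in~\cite{rey}. The third is the fitted noise. It equals the noise term of~\cite{rey}, and $K_t$ now bounds its mean square through the response of the filter.

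The SBM assumption is replaced by the following inequality, proved in App.~\ref{A:kernel}.

\begin{lemma}\label{L:kernel}
For every graph and filter, $\bE=4\cX-\bG-\gamma\bI$ satisfies
\begin{equation}\label{E:sandwich}
\mathbf 0\preceq\bE\preceq\chi\bI,\qquad \tr\bE=\textstyle\sum_k(g_k-\gamma).
\end{equation}
In particular, $1/4\le\sigma_1^2\le1/2$. If $\gamma>0$, then
\begin{equation}\label{E:chibound}
\chi\le\ell/\gamma+\max_{k>K}(g_k-\gamma).
\end{equation}
\end{lemma}

Thus $\cX$ is within $\chi/4$ of the graph filter $(\bG+\gamma\bI)/4$. Although we do not need it, this yields a version of~\cite[Lemma~1]{rey} for every graph. Let $\mathbf W_K$ collect the leading eigenvectors of $\cX$, and let $\Delta_g=\min_{k\le K}g_k-\max_{k>K}g_k>0$. Then~\cite[Th.~2]{yu} gives an orthogonal $\mathbf O$ with $\|\bV_K-\mathbf W_K\mathbf O\|_F\le\sqrt{8K}\chi/\Delta_g$.

The second ingredient, proved in App.~\ref{A:width}, handles the width.

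\begin{lemma}\label{L:width}
Under \eqref{E:width}, with probability at least $1-\phi$,
\[
\|f_{\bTh_{(t)}}-(\bI-\bPsi_t)\bx\|\le\xi\|\bx\|\quad\text{for all }t\le T.
\]
\end{lemma}

\noindent\textbf{Remark 1.} Bounds on $R$ apply to the finite network in both directions. Fix $t\le T$. By Lemma~\ref{L:width} and Markov's inequality, if $\|\bx_0\|\le1$, the error is at most $\sqrt{R/\phi}+\xi\|\bx\|$ with probability at least $1-2\phi$. Conversely, let $\varsigma=1$ and $\phi\le1/2$. Since $(y-z)_+^2\ge y^2/2-z^2$ for $y,z\ge0$, some bandlimited signal of unit norm has mean squared error at least $R/4-\xi^2$. At fixed SNR, a width polynomial in $N$ makes the term in $\xi$ negligible in all the rates below.

\vspace{1mm}\noindent\textbf{Remark 2.} Th.~\ref{T:main} is informative for the plain filter $\bH=\bA$ and for bounded degrees. Take a simple $d$-regular graph in which any two nodes share at most $q$ neighbors. Then $G_{ii}=1/d$ and $[\bG^2]_{ii}\le(1+q)/d^2$. Hence $\chi\le(1+q)/d$ and $K\lambda_K^4\le\sum_kg_k^2\le N(1+q)/d^2$. If $q$ and $\varsigma$ are bounded and $\lambda_K$ exceeds a positive constant, stopping at $\eta t\approx(4/\alpha)\ln d$ gives $R=O(d^{-2}\ln^2d)$ for every $N$.

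\subsection{Filter design and optimal rates}
Assume that $\lambda_K>\lambda_{K+1}$, so that the band is well defined. By interpolation,
\begin{equation}
\bH_\gamma=\bP+\sqrt\gamma\,(\bI-\bP),\qquad 0\le\gamma\le1,
\end{equation}
is a polynomial in $\bA$. The case $\gamma=0$ is the ideal low-pass filter. The next result is proved in App.~\ref{A:rate}.

\begin{theorem}\label{T:rate}
Consider any graph with $\lambda_K>\lambda_{K+1}$, and let $\varsigma>0$.

(i) For $\gamma=\min\{1,\sqrt{\ell/\varsigma}\}$,
\begin{equation}\label{E:fast}
R(\bH_\gamma,\sigma_1^{-2},1)\le(3\varsigma^2+12\varsigma\mu)\frac KN .
\end{equation}
If $\varsigma=1$, the same filter satisfies, for all $\eta$ and $t\ge1$,
\begin{equation}\label{E:anystep}
R(\bH_\gamma,\eta,t)\le2e^{-\eta t/2}+(3+\eta^2t^2)\frac{\mu K}N .
\end{equation}

(ii) For $t=\lceil\sqrt{2N/K}/\varsigma\rceil$,
\begin{equation}\label{E:slow}
R(\bH_0,1,t)\le\varsigma\sqrt{\frac{2K}N}+\frac{\varsigma^2K}{2N}.
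\end{equation}
\end{theorem}

At unit SNR, the better of the two designs has
\begin{equation}\label{E:rate}
R\le15\min\big\{\mu K/N,\ \sqrt{K/N}\big\}.
\end{equation}
The error therefore vanishes on every sequence of graphs with $K/N\to0$, and it has the minimax order whenever $\mu$ is bounded. With the largest step size, one iteration is enough for the fast rate. By \eqref{E:anystep}, smaller steps cost at most a factor $O(\ln^2N)$.

The stopband gain $\gamma$ balances two effects. It lets in noise with energy of order $\varsigma^2\gamma^2$. It also decorrelates the ReLU activations at different nodes, which reduces the squared distortion of the signal to order $(\ell/\gamma)^2$. Of course, a designer who knows $\bP$ could simply project. The content of Th.~\ref{T:rate} is that the nonlinear network can match that benchmark.

\vspace{1mm}\noindent\textbf{Remark 3.} A filter of low degree suffices when $\Delta=\lambda_K-\lambda_{K+1}$ is not small. Let $M=\lceil16\Delta^{-2}\ln N\rceil$. Let $p(\lambda)$ be the probability that a $\mathrm{Bin}(M,\frac{1+\lambda}2)$ variable is at least $M(2+\lambda_K+\lambda_{K+1})/4$. This polynomial has degree at most $M$. By Hoeffding's inequality, it is within $N^{-2}$ of the indicator of the band at every eigenvalue. Using $h=\sqrt\gamma+(1-\sqrt\gamma)p$ changes each $g_k$ by at most $2N^{-2}$, so at unit SNR the proof of \eqref{E:fast} still gives $R=O(\mu K/N)$.

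\subsection{The exact constant on block models}
We now return to SBMs with superlogarithmic degrees, as in~\cite{rey}. For this result only, we also ask that the communities be balanced and distinguishable.

\begin{assumption}\label{As:sbm}
The graph is drawn from an SBM with a fixed number $K$ of communities, each containing at least a fixed fraction of the nodes. The matrix of link probabilities is $p_N\bm\Omega$, where $\bm\Omega$ is fixed and positive definite, and $Np_N/\ln N\to\infty$.
\end{assumption}

\begin{theorem}\label{T:sbm}
Let Ass.~\ref{As:sbm} hold, and fix $\varsigma>0$ and $t\ge2$. Set $\epsilon_N=\max\{\sqrt{\ln N/(Np_N)},N^{-1/3}\}$ and $\gamma=\sqrt{\epsilon_N/N}$. With probability tending to one over the graph,
\[
R(\bH_\gamma,\sigma_1^{-2},t)\le\big(1+O(\epsilon_N)\big)\frac{\varsigma^2K}{N}.
\]
\end{theorem}

The proof is in App.~\ref{A:sbm}. It shows that the leading part of the nonlinear distortion stays inside the band, where a second iteration corrects it.

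\section{Limits of the GCG}\label{S:lower}
The error of the projection does not depend on $\mu$, so the coherence in \eqref{E:rate} might appear to be an artifact of the proof. The next theorem, proved in App.~\ref{A:lower}, shows that it is a property of the wide GCG.

\begin{theorem}\label{T:lower}
Let $\varsigma=1$ and $\beta\in(0,1)$. There are constants $c,C,N_0>0$, depending only on $\beta$, such that the following holds for $N\ge N_0$ and $N^\beta\le K<N$.

(i) For every $\bar\mu\ge2$, there is a connected graph with $\lambda_K>\lambda_{K+1}$ and $\mu\le\bar\mu$ on which
\[
R(\bH,\eta,t)\ge c\min\big\{\bar\mu K/N,\ \sqrt{K/N}\big\}
\]
for every low-pass filter $\bH$ and all $\eta$ and $t$.

(ii) There is a connected graph with $\lambda_K>\lambda_{K+1}$ and $\mu\le C$ on which $R(\bH,\eta,t)\ge c\sqrt{K/N}$ for every filter with $g_{K+1}=\dots=g_N=0$ and all $\eta$ and $t$.
\end{theorem}

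In this range of $K$, Ths.~\ref{T:rate} and~\ref{T:lower} determine the worst-case risk of the best low-pass GCG up to constants:
\begin{equation}
\sup_{\text{graphs}:\,\mu\le\bar\mu}\ \inf_{\bH,\eta,t}R
\asymp\min\Big\{\frac{\bar\mu K}N,\sqrt{\frac KN}\Big\}.
\end{equation}
On the graph in (ii), the ideal filter has risk of order at least $\sqrt{K/N}$, while a small stopband gain reduces the risk to order $K/N$. The graphs in both parts are weighted and have self-loops. The stopping time may depend on the graph, but not on the observation.

\section{Conclusion}\label{S:concl}
We proved that the two-layer GCG denoises bandlimited signals on every undirected graph. With a suitable stopband gain, it attains the minimax rate under bounded coherence and the minimax constant on balanced SBMs. A matching lower bound shows how the coherence limits its worst-case performance. The analysis concerns the model \eqref{E:gcg} in the wide regime, and we did not optimize the width. We leave open deeper generators, and the sharp worst-case rate when $K=N^{o(1)}$ or the SNR grows.

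\appendices
\section{Proof of Th.~\ref{T:main}}\label{A:main}
We have $\bx_0-(\bI-\bPsi_t)\bx=\bPsi_t\bP\bx_0-(\bI-\bPsi_t)\bn$. By Lemma~\ref{L:width}, it suffices to show that $\|\bPsi_t\bP\|\le B_t$ and $\|\bI-\bPsi_t\|_F^2\le K_t$.

\vspace{1mm}\noindent\emph{Bounding $\|\bPsi_t\bP\|$.}
Let $\cX_0=(\bG+\gamma\bI)/4$. Lemma~\ref{L:kernel} gives $\frac\alpha4\bP\preceq\cX_0\preceq\cX\preceq\bI/\eta$. Hence $\|\bPsi_s\|\le1$. Since $\cX_0$ commutes with $\bP$, we also have $\|(\bI-\eta\cX_0)^s\bP\|\le(1-\eta\alpha/4)^s$. Multiply the identity
\[
\bPsi_t=(\bI-\eta\cX_0)^t-\frac\eta4\sum_{s=0}^{t-1}\bPsi_{t-1-s}\bE(\bI-\eta\cX_0)^s
\]
by $\bP$ on the right and sum the geometric series. This gives the first bound in \eqref{E:B}. The second follows from
\[
\|\bPsi_t\bP\|^2=\|\bPsi_t\bP\bPsi_t\|\le\frac4\alpha\|\bPsi_t\cX\bPsi_t\|\le\frac{2}{e\alpha\eta t},
\]
where we used $y(1-\eta y)^{2t}\le1/(2e\eta t)$ for $0\le y\le1/\eta$.

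\vspace{1mm}\noindent\emph{Bounding $\|\bI-\bPsi_t\|_F$.}
The $i$-th eigenvalue of $\bI-\bPsi_t$ lies between $0$ and $\min\{1,\eta t\sigma_i^2\}$. Thus $\|\bI-\bPsi_t\|_F^2$ is at most $\eta t\tr\cX=\frac{\eta t}2\sum_kg_k$. It is also at most $K+\eta^2t^2\sum_{i>K}\sigma_i^4$. Since $\cX_0\bP$ has rank $K$, the Eckart--Young theorem gives
\begin{align*}
\sum_{i>K}\sigma_i^4&\le\|\cX_0(\bI-\bP)+\bE/4\|_F^2\\
&\le\frac18\sum_{k>K}(g_k+\gamma)^2+\frac18\|\bE\|_F^2.
\end{align*}
Using $\gamma\le g_k$ and $\|\bE\|_F^2\le\chi\tr\bE$ yields \eqref{E:K}.

\section{Proof of Lemma~\ref{L:kernel}}\label{A:kernel}
If some $G_{ii}=0$, then $\gamma=0$, and the $i$-th rows and columns of $\bG$ and $\bE$ vanish. We may delete them. By \eqref{E:kernel},
\[
\bE=\mathbf S\odot(\bG-\gamma\bI),\qquad S_{ij}=\tfrac2\pi\arcsin\rho_{ij}.
\]
The matrix $\mathbf S$ is the covariance of $\mathrm{sign}(\bH\bth)$ for a standard Gaussian vector $\bth$, and its diagonal entries equal one. This gives the trace of $\bE$ and, by the Schur product theorem, $\bE\succeq\mathbf 0$.

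Since $0\le\frac2\pi\rho\arcsin\rho\le\rho^2$ on $[-1,1]$, we have $0\le E_{ij}\le G_{ij}^2/\sqrt{G_{ii}G_{jj}}$ for $i\ne j$. Also $E_{ii}=G_{ii}-\gamma\ge0$. Therefore
\[
\sum_jE_{ij}\sqrt{\frac{G_{jj}}{G_{ii}}}\le\frac{\sum_jG_{ij}^2}{G_{ii}}-\gamma\le\chi .
\]
So $\bE$ is similar to a nonnegative matrix whose row sums are at most $\chi$. Its spectral radius is then at most $\chi$, which proves \eqref{E:sandwich}. It follows that $1\le4\sigma_1^2\le1+\gamma+\chi\le2$. Finally,
\begin{align*}
[\bG^2]_{ii}-\gamma G_{ii}&=\textstyle\sum_kV_{ik}^2g_k(g_k-\gamma)\\
&\le\ell+G_{ii}\max_{k>K}(g_k-\gamma).
\end{align*}
Dividing by $G_{ii}\ge\gamma$ gives \eqref{E:chibound}.

\section{Proof of Lemma~\ref{L:width}}\label{A:width}
The case $\bx=\mathbf 0$ is trivial. Put $\varepsilon=\xi/(12\tau)$ and $\varrho=2\tau\|\bx\|/\sqrt F$. Then \eqref{E:width} reads $F\ge4\|\bH\|_F^2L/\varepsilon^6$, and $\|\bH\|_F,L\ge1$.

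Let $\bh_i^\top$ be the $i$-th row of $\bH$ and $\bth_{j,t}$ the $j$-th column of $\bTh_{(t)}$. Let $\bD_{j,t}=\diag(\mathrm{ReLU}'(\bH\bth_{j,t}))$. The Jacobian is $\bJ_t=[b_1\bD_{1,t}\bH,\dots,b_F\bD_{F,t}\bH]$, and $\EE[\bJ_0\bJ_0^\top]=\cX$. Call a pair $(i,j)$ \emph{unstable} if $\bh_i\ne\mathbf 0$ and $|\bh_i^\top\bth_{j,0}|\le\varrho\|\bh_i\|$.

\vspace{1mm}\noindent\emph{Initialization.}
The following three events hold together with probability at least $1-4Ne^{-L}=1-\phi$.

(a) $\|f_{\bTh_{(0)}}\|\le\xi\|\bx\|/2$. The entries of $\mathbf b$ sum to zero, so the output has zero mean and $\EE\|f_{\bTh_{(0)}}\|^2\le\omega^2\|\bH\|_F^2$. The map $\bTh\mapsto\|f_{\bTh}\|$ is $1$-Lipschitz. By Gaussian concentration, $\|f_{\bTh_{(0)}}\|\le\omega(\|\bH\|_F+\sqrt{2L})\le\xi\|\bx\|/2$, except with probability $e^{-L}$.

(b) $\|\bJ_0\bJ_0^\top-\cX\|\le\varepsilon$. The matrix $\bJ_0\bJ_0^\top$ is the average of the $F$ iid matrices $\bD_{j,0}\bG\bD_{j,0}$, which lie between $\mathbf 0$ and $\bI$. By the matrix Hoeffding inequality~\cite[Th.~1.3]{tropp}, such an average deviates from its mean by more than $\varepsilon$ with probability at most $2Ne^{-F\varepsilon^2/8}\le2Ne^{-L}$.

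(c) For each $i$, at most $\varepsilon^2F$ pairs $(i,j)$ are unstable. These pairs are unstable independently over $j$, each with probability at most $\varrho/\omega=\|\bH\|_F\sqrt{L/F}/\varepsilon\le\varepsilon^2/2$. By Hoeffding's inequality, the event fails with probability at most $Ne^{-F\varepsilon^4/2}\le Ne^{-L}$.

\vspace{1mm}\noindent\emph{Iterations.}
Let $\br_t=\bx-f_{\bTh_{(t)}}$. We show by induction on $t\le T$ that
\begin{equation}\label{E:ind}
\eta\textstyle\sum_{s<t}\|\br_s\|\le2\tau\|\bx\| .
\end{equation}
This is trivial for $t=0$. Assume that it holds for $t$. Then $\|\bth_{j,s}-\bth_{j,0}\|\le\varrho$ for all $j$ and $s\le t$. For $s<t$, let $\bar\bJ_s$ be the average of the Jacobian over the segment from $\bTh_{(s)}$ to $\bTh_{(s+1)}$, so that
\[
\br_{s+1}=(\bI-\eta\bar\bJ_s\bJ_s^\top)\br_s .
\]
Both $\bJ_s$ and $\bar\bJ_s$ have the form $\bJ'=[b_j\bD'_j\bH]_j$. The diagonal matrices $\bD'_j$ have entries in $[0,1]$ and differ from $\bD_{j,0}$ only at unstable pairs. Hence $\|\bJ'\|\le1$ and, by (c),
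\[
\|(\bJ'-\bJ_0)^\top\by\|^2\le\frac1F\sum_j\|(\bD_j'-\bD_{j,0})\by\|^2\le\varepsilon^2\|\by\|^2
\]
for every $\by$. With (b), this gives $\|\bar\bJ_s\bJ_s^\top-\cX\|\le3\varepsilon$. Unrolling the recursion and using (a), we get, for all $s\le t$,
\begin{equation}\label{E:track}
\|\br_s-\bPsi_s\bx\|\le\tfrac12\xi\|\bx\|+3\varepsilon\cdot2\tau\|\bx\|=\xi\|\bx\|.
\end{equation}
In particular, $\|\br_s\|\le2\|\bx\|$.

Now let $t<T$. If $\eta T\le\tau$, this bound proves \eqref{E:ind} for $t+1$. Otherwise $\tau=2/\sigma_N^2$ and $3\varepsilon\le\sigma_N^2/2$. Then $\|\br_s\|\le(1-\eta\sigma_N^2/2)^s\|\br_0\|$ for $s\le t$, and summing again proves \eqref{E:ind} for $t+1$. The lemma is \eqref{E:track}.

\section{Proof of Th.~\ref{T:rate}}\label{A:rate}
For $\bH_\gamma$ with $\gamma>0$, we have $\alpha=1+\gamma$. Lemma~\ref{L:kernel} gives $\chi\le\min\{1,\ell/\gamma\}$ and $\alpha\le4\sigma_1^2\le\alpha+\chi$. By \eqref{E:K},
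\begin{equation}\label{E:Kleak}
K_t\le K+\eta^2t^2\big(N\gamma^2/2+\chi K/8\big).
\end{equation}
For $\eta=\sigma_1^{-2}$, we have $\eta\le4$ and $1-\eta\alpha/4\le\chi$. Hence $B_1\le2\chi$ and
\[
R(\bH_\gamma,\sigma_1^{-2},1)\le\frac{4\ell^2}{\gamma^2}+8\varsigma^2\gamma^2+\frac{3\varsigma^2K}N .
\]
If $\ell\le\varsigma$, substituting $\gamma^2=\ell/\varsigma$ gives \eqref{E:fast}. If $\ell>\varsigma$, then $\bH_\gamma=\bI$, $\bPsi_1=\mathbf 0$, and $R=\varsigma^2\le\varsigma\ell$.

For $\varsigma=1$ and any step size, $B_t\le e^{-\eta t/4}+\sqrt\ell$. Combining this with \eqref{E:Kleak} and $K/N\le\ell$ gives \eqref{E:anystep}.

Finally, $\eta=1$ is allowed because $\sigma_1^2\le1/2$. For $\bH_0$, Th.~\ref{T:main} then gives $R\le1/t+\varsigma^2tK/(2N)$, and \eqref{E:slow} follows.

\section{Proof of Th.~\ref{T:sbm}}\label{A:sbm}
Under Ass.~\ref{As:sbm}, the normalized population matrix $\bar\bA$ has rank $K$, and its nonzero eigenvalues exceed a positive constant. Its leading eigenvectors $\bar\bV_K$ span the community indicators.

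We use~\cite[Lemma~2.1 and Th.~2.2]{su}. In this setting, they state that, almost surely and for some orthogonal $\mathbf O$, both $\|\bA-\bar\bA\|$ and the largest row norm of $\sqrt N(\bV_K\mathbf O-\bar\bV_K)$ are $O(\sqrt{\ln N/(Np_N)})$. So $\lambda_K>\lambda_{K+1}$ for large $N$. With $\bar\bP=\bar\bV_K\bar\bV_K^\top$, we also get, uniformly in $i$ and $j$,
\[
\bar P_{ij}=O(1/N),\qquad P_{ij}-\bar P_{ij}=O(\epsilon_N/N).
\]
In particular, $\|\bP-\bar\bP\|=O(\epsilon_N)$. Put $\zeta=1/(N\gamma)$. Then $\gamma=\epsilon_N\zeta$, $\zeta\le\epsilon_N$, and $\chi\le\ell/\gamma=O(\zeta)$.

\vspace{1mm}\noindent\emph{Bounding $\|(\bI-\bP)\bE\|$.}
Let $\bar\bE=\frac2{\pi\gamma}\bar\bP\odot\bar\bP$. Its columns are constant on each community, so $\bar\bP\bar\bE=\bar\bE$. Also $\|\bar\bE\|=O(\zeta)$.

We have $G_{ii}=\gamma(1+O(\zeta))$. For $i\ne j$, we have $G_{ij}=(1-\gamma)P_{ij}$ and $\rho_{ij}=O(\zeta)$. Hence
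\[
E_{ij}=\frac{2P_{ij}^2}{\pi\gamma}\big(1+O(\epsilon_N)\big)=\bar E_{ij}+O(\gamma/N).
\]
The diagonal entries of $\bE$ and $\bar\bE$ are $O(1/N)=O(\gamma)$. Thus $\|\bE-\bar\bE\|=O(\gamma)$, and
\[
\|(\bI-\bP)\bE\|\le\|\bE-\bar\bE\|+\|\bar\bP-\bP\|\|\bar\bE\|=O(\gamma).
\]

\noindent\emph{Bounding the risk.}
App.~\ref{A:rate} gives $\|\bPsi_1\bP\|\le2\chi$ and $\eta\le4$. Also, $(\bI-\bP)\bPsi_1\bP=-\frac\eta4(\bI-\bP)\bE\bP$. For $t\ge2$, inserting $\bP+(\bI-\bP)$ between the two factors of $\bPsi_2=\bPsi_1^2$ gives
\[
\|\bPsi_t\bP\|\le\|\bPsi_2\bP\|\le4\chi^2+\|(\bI-\bP)\bE\|=O(\gamma).
\]
The first term of \eqref{E:risk} is therefore $O(\epsilon_N/N)$. By \eqref{E:Kleak}, $K_t\le K+O(\epsilon_N)$, which completes the proof.

\section{Proof of Th.~\ref{T:lower}}\label{A:lower}
The constants in $\lesssim$, $\gtrsim$, and $\asymp$ depend only on $\beta$. For any orthogonal projector $\bQ$ of rank $K-1$ with $\bQ\one=\mathbf 0$, consider
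\[
\bA=\frac1N\one\one^\top+\frac1{2N}\bQ .
\]
This matrix has positive entries and unit row sums, so it is the normalized adjacency matrix of a connected graph. Its eigenvalues are $1$, $\frac1{2N}$, and $0$, and $\bP=\frac1N\one\one^\top+\bQ$. It remains to choose $\bQ$.

Let $r=\min\{\bar\mu K/N,\sqrt{K/N}\}$ for part (i), and $r=\sqrt{K/N}$ for part (ii). On every graph $R\ge K/(4N)$. Indeed, either $\|\bPsi_t\bP\|\ge1/2$, or every column of $(\bI-\bPsi_t)\bV_K$ has norm at least $1/2$.

Let $C_0$ be a large constant. If $r\le C_0K/N$, let $\bQ$ project onto $K-1$ nonconstant vectors of the real Fourier basis. Then $\mu\le2$ and we are done. Otherwise $r>C_0K/N\ge C_0r^2$, and $n=\lceil2/r\rceil\le3/r$ satisfies
\begin{equation}\label{E:n}
n\ge2C_0,\qquad nK\le3N/C_0,\qquad nK/N\ge1/n .
\end{equation}
We will show that $R\gtrsim1/n$, beginning with part (i).

\vspace{1mm}\noindent\emph{Constructing $\bQ$.}
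The matrix $\bQ$ is block diagonal. Each nonzero block is a projector with zero row sums and a constant diagonal $l$, where $1/n\lesssim l\le1/n$. The blocks of the first type force a late stop, and those of the second type make a late stop costly.

1) There are three \emph{triangle blocks}, one for each $m\in\{1,\lfloor\sqrt n\rfloor,\lfloor n/4\rfloor\}$. Let $\mathbf u_1,\mathbf u_2,\mathbf u_3\in\mathbb R^2$ be unit vectors at angles of $120^\circ$, and let $l=2/(3n)$. For each $k$, the group $(k,+)$ has $n-m$ nodes with $\by_i=\mathbf u_k$, and the group $(k,-)$ has $m$ nodes with $\by_i=-\mathbf u_k$. The block $Q_{ij}=l\,\by_i^\top\by_j$ has rank two.

2) Fix an even integer $d\ge1+2/\beta$, and let $q=\lceil(dn)^{1/(d-1)}\rceil$. A \emph{Hamming block} has node set $\{1,\dots,q\}^d$. It projects onto the sums of zero-mean functions of one coordinate. Its rank is $d(q-1)\lesssim N^{\beta/2}$, and $l=d(q-1)/q^d$. For two nodes at Hamming distance $k$, its entry is $lz_k$, where $z_k=1-\frac{kq}{d(q-1)}$. We use $\lfloor\frac{K-7}{d(q-1)}\rfloor$ such blocks. This number is $\gtrsim K/q$ for $N\ge N_0$.

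3) We complete the rank to $K-1$ with rank-one blocks, each projecting onto a balanced sign vector on $2n$ nodes.

The size of a block is its rank divided by $l$, so the blocks occupy $N_b\asymp nK$ nodes. By \eqref{E:n}, $N_b\le N/2$ if $C_0$ is large. On the remaining \emph{background} nodes, $\bQ$ vanishes. Since $\ell\le1/N+1/n\le r$, we have $\mu\le\bar\mu$.

\vspace{1mm}\noindent\emph{Parametrizing the filter.}
Every low-pass filter has $\bG=\gamma\bI+u\one\one^\top+v\bQ$ with $\gamma,u,v\ge0$. If $v=0$, then $\bI-\bPsi_t$ acts on $\one^\perp$ as a scalar $y$, and $R\ge(1-y)^2+y^2/2\ge1/3$. Otherwise, we drop the normalization $\|\bH\|=1$ and rescale $\bG$ and $\eta$ so that $v=1$. This does not change $R$. Define
\[
a=\gamma+\frac1n,\quad \delta=\frac1{na},\quad \Gamma=\sqrt{\frac{u+a}a},\quad \vartheta=\eta t\Gamma .
\]
Inside a block, $G_{ii}=g:=\gamma+u+l\asymp u+a$. Put
\[
\psi(z)=g\,\kappa\Big(\frac{u+lz}g\Big),\qquad \mathsf D=g\kappa(1)-\psi(1).
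\]
Then $\mathcal X_{ij}=\psi(Q_{ij}/l)$ for distinct nodes of the block, and $\mathcal X_{ii}=\psi(1)+\mathsf D$. If $i$ is outside the block, $\mathcal X_{ij}$ is the same for all $j$ in the block. Hence $\cX$ maps a zero-sum vector supported on a block to a vector supported on that block. The same holds for the background.

\vspace{1mm}\noindent\emph{Estimating $\psi$.}
Differentiation gives
\[
2\pi\kappa''(\rho)=(1-\rho^2)^{-1/2}+(1-\rho^2)^{-3/2},
\]
which is a power series in $\rho^2$ with positive coefficients. Also $\kappa'(-1/2)>0$. Positivity, continuity, and the behavior at $\pm1$ then give
\begin{align*}
\kappa'(\rho)&\asymp(1-\rho)^{-1/2}&&\text{on }[-\tfrac12,1),\\
\kappa^{(j)}(\rho)&\asymp(1-\rho^2)^{1/2-j}&&\text{on }(-1,1),\ j\in\{2,d\}.
\end{align*}
For $\rho=(u+lz)/g$, we have $1-\rho=(\gamma+l(1-z))/g\le2a/g$. So, for $|z|<1$ and $j\in\{2,d\}$,
\begin{equation}\label{E:psi}
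\psi^{(j)}(z)\gtrsim\sqrt{ga}\,(l/a)^j\asymp\Gamma\delta^{j-1}/n .
\end{equation}
Let $\mathsf A=\psi(1)-\psi(-\frac12)$, $\mathsf B=\psi(\frac12)-\psi(-1)$, and $\mathsf C=\mathsf A-\mathsf B$. We claim that $\mathsf B\ge0$ and
\begin{equation}\label{E:ACD}
\mathsf A\asymp\Gamma/n,\qquad \mathsf C\asymp\Gamma\delta/n,\qquad \mathsf D\asymp\Gamma\sqrt{a\gamma}.
\end{equation}
The sign of $\mathsf B$ holds because $\kappa\le0$ on $[-1,0]$ and $\kappa$ increases from $0$ on $[0,1]$. Integrating the estimate for $\kappa'$ gives $\mathsf D\asymp\sqrt{g\gamma}$ and
\[
\mathsf A\asymp l\sqrt g\int_0^{3/2}(\gamma+ly)^{-1/2}dy\asymp l\sqrt{g/a}.
\]
Next, $\mathsf C=\int_{-1}^1\min\{\frac12,1-|z|\}\psi''(z)\,dz$, so \eqref{E:psi} gives the lower bound on $\mathsf C$. For the upper bound, suppose first that $\gamma\le1/n$. Then $\delta\ge1/2$, and we use $\mathsf C\le\mathsf A$. If $\gamma>1/n$, then $1-\rho\ge a/(2g)$ and $1+\rho\ge1/2$, so \eqref{E:psi} holds in both directions. This proves \eqref{E:ACD}.

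\vspace{1mm}\noindent\emph{Bounding the signal term.}
Fix a triangle block and let $\nu=m/n\le1/4$. Take a unit vector $(c_1,c_2,c_3)$ with zero sum. Let $\be_+$ equal $c_k/\sqrt{n-m}$ on each group $(k,+)$. Let $\be_-$ equal $-c_k/\sqrt m$ on each group $(k,-)$. Both vanish elsewhere. Summing the entries of $\cX$ over the groups gives
\begin{align*}
\cX\be_+&=\big(\mathsf D+(n-m)\mathsf A\big)\be_++\sqrt{m(n-m)}\,\mathsf B\,\be_-,\\
\cX\be_-&=\sqrt{m(n-m)}\,\mathsf B\,\be_++(\mathsf D+m\mathsf A)\be_- .
\end{align*}
In the orthonormal basis $(\be_+,\be_-)$, the unit vector $\bz=(\sqrt{1-\nu},\sqrt\nu)^\top$ represents the signal equal to $\pm c_k/\sqrt n$ on $(k,\pm)$. This signal is a linear function of $\by_i$, so it is bandlimited. In the same basis, $\cX$ acts as
\[
\bM=\mathsf D\bI+n\mathsf B\,\bz\bz^\top+n\mathsf C\diag(1-\nu,\nu).
\]
Let $s_+\ge s_-$ be the eigenvalues of $\bM$, with unit eigenvectors $\bw_\pm$, and let $\bz_\perp=(\sqrt\nu,-\sqrt{1-\nu})^\top$. The matrix $\bM-\mathsf D\bI$ is positive semidefinite with trace $n\mathsf A$. Thus $s_+-s_-\le n\mathsf A$, and
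\begin{align*}
s_+&\le\mathsf D+n\mathsf A\lesssim\Gamma(1+\gamma),\\
s_-&\le\bz_\perp^\top\bM\bz_\perp\le\mathsf D+2\nu n\mathsf C\lesssim\Gamma(\sqrt{a\gamma}+\nu\delta).
\end{align*}
Computing $|\bz_\perp^\top\bM\bz|$ in two ways gives
\[
(s_+-s_-)|\bz^\top\bw_+||\bz^\top\bw_-|=n\mathsf C\sqrt{\nu(1-\nu)}\,(1-2\nu).
\]
Hence $|\bz^\top\bw_-|\gtrsim\delta\sqrt\nu$. By Bernoulli's inequality, $\|\bPsi_t\bP\|$ is at least $1-\eta ts_+$ and at least $(1-\eta ts_-)|\bz^\top\bw_-|$. Comparing $\eta ts_\pm$ with $1/2$ yields
\begin{align}
R\gtrsim1\quad&\text{or}\quad\vartheta\gtrsim(1+\gamma)^{-1},\label{E:alt0}\\
R\gtrsim\delta^2\nu\quad&\text{or}\quad\vartheta\gtrsim(\sqrt{a\gamma}+\nu\delta)^{-1}.\label{E:alt1}
\end{align}

\noindent\emph{Bounding the noise term.}
An eigenvalue $s$ of $\cX$ contributes at least $\min\{1,\eta ts\}^2/(4N)$ to $R$.

On a Hamming block, consider the tensor products of $d$ zero-sum vectors. They span a space of dimension $(q-1)^d$. On this space, the indicator matrix of Hamming distance $k$ acts as $(-1)^k\binom dk$. So $\cX$ has the eigenvalue
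\[
\mathsf D+\sum_{k=0}^d(-1)^k\binom dk\psi(z_k)\gtrsim\Gamma\delta^{d-1}/n .
\]
The inequality follows from \eqref{E:psi} and the mean value theorem for finite differences, since $d$ is even and the points $z_k\in[-1,1]$ are equally spaced with step at least $1/d$. Over all Hamming blocks, this eigenvalue has multiplicity $\gtrsim Kq^{d-1}\gtrsim nK$. By \eqref{E:n},
\begin{equation}\label{E:var1}
R\gtrsim n^{-1}\min\{1,\vartheta/n\}^2\qquad\text{if }\gamma\le1/n .
\end{equation}

Now let $\gamma>1/n$. The zero-sum vectors on the background span at least $N/2-1$ dimensions, with eigenvalue
\[
(u+\gamma)\Big[\kappa(1)-\kappa\Big(\frac u{u+\gamma}\Big)\Big]\asymp\sqrt{\gamma(u+\gamma)}\asymp\Gamma\gamma .
\]
Therefore
\begin{equation}\label{E:var2}
R\gtrsim\min\{1,\vartheta\gamma\}^2\qquad\text{if }\gamma>1/n .
\end{equation}

\noindent\emph{Combining the bounds.}
There are four cases. In the last three, $\gamma\le a\le2\gamma$, and by \eqref{E:var2} it suffices to show that $\vartheta\gamma\gtrsim n^{-1/2}$.

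\begin{itemize}
\item $\gamma\le1/n$. Apply \eqref{E:alt1} with $\nu=1/n$. Either $R\gtrsim1/n$, or $\vartheta\gtrsim n$ and \eqref{E:var1} gives $R\gtrsim1/n$.
\item $1/n<\gamma\le n^{-3/4}$. Here $n^{-1/4}\lesssim\delta\le1$. Apply \eqref{E:alt1} with $\nu\asymp n^{-1/2}$. Either $R\gtrsim1/n$, or $\vartheta\gtrsim\sqrt n$ and $\vartheta\gamma\gtrsim n^{-1/2}$.
\item $n^{-3/4}<\gamma\le n^{-1/2}$. Here $n^{-1/2}\lesssim\delta\le n^{-1/4}$. Apply \eqref{E:alt1} with $\nu\asymp1$. Either $R\gtrsim1/n$, or $\vartheta\gtrsim n^{1/4}$ and $\vartheta\gamma\gtrsim n^{-1/2}$.
\item $\gamma>n^{-1/2}$. By \eqref{E:alt0}, either $R\gtrsim1$, or $\vartheta\gamma\gtrsim\gamma/(1+\gamma)\gtrsim n^{-1/2}$.
\end{itemize}
In every case $R\gtrsim1/n\asymp r$, which proves (i).

\vspace{1mm}\noindent\emph{Proving part (ii).}
Carry out the construction with $r=\sqrt{K/N}$, and let $\bQ_b$ be the restriction of $\bQ$ to the block nodes. Replace each of these nodes by $p=\lfloor N/N_b\rfloor$ copies, shrinking the background to keep $N$ nodes. That is, replace $\bQ_b$ by $\bQ_b\otimes\frac1p\one\one^\top$. Now $\ell\le1/N+1/(np)\lesssim K/N$, so $\mu$ is bounded.

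A filter that vanishes outside the band has $\gamma=0$, and we may again assume that $v=1$. On the block nodes,
\[
\bG=(pu\one\one^\top+\bQ_b)\otimes\tfrac1p\one\one^\top .
\]
By \eqref{E:kernel}, on these nodes $\cX=\cX'\otimes\frac1p\one\one^\top$, where $\cX'$ is the matrix analyzed above with $pu$ in place of $u$. The isometry $\by\mapsto\by\otimes\one/\sqrt p$ therefore preserves the bandlimited signals, eigenvectors, and eigenvalues used in the case $\gamma\le1/n$. That case did not use the background, so it gives $R\gtrsim1/n\asymp\sqrt{K/N}$.

\end{document}
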